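# Exact Minimum Distortion for a Gaussian Source over Classes of Relay Channels with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission of a Gaussian source under squared-error distortion is studied when a relay has jointly Gaussian side information that the source terminal does not see. The destination has a degraded version of this side information, or none. A lower bound that strengthens the cut-set bound is derived for channels in which the relay's signal can be recovered from the source's input and the destination's output. The bound is tight, at every bandwidth ratio, when the relay has an orthogonal link to the destination and the channel is physically degraded, is semideterministic, consists of three separate links, or has feedback. It is also tight for linear finite-field relay channels. For a noiseless line with any number of relays and successively degraded side information, the minimum distortion is shown to be at most twice the cut-set bound, and it is found exactly under two explicit conditions on the link rates. For the AWGN relay channel without destination side information, the minimum distortion is determined within a factor that tends to one, uniformly in the powers and the correlation, as the source–relay gain grows relative to the direct gain.

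## I. Introduction

A sensor that relays a neighbor's measurement usually has a correlated measurement of its own. It can use this side information to decode a finer description from its neighbor, and it can also describe the side information to the destination. Gündüz, Erkip, Goldsmith and Poor [1] combined these two uses in a family of joint source-channel decode-and-forward (jDF) protocols, building on [2]. They compared the protocols with the cut-set bound and left the minimum distortion open. For lossless transmission, jDF was later shown to be optimal in physically degraded networks with degraded side information [3].

The lossy problem has remained open even for Gaussian sources over noiseless links. Oohama [4] solved the case with no source–relay link. For the two-hop cascade, Vasudevan, Tian and Diggavi [5] solved the Gaussian case in which the destination's side information is better than the relay's, so that the relay has nothing to add. Permuter and Weissman [6], and Chia, Permuter and Weissman [7], solved the case in which the source terminal also knows the relay's side information. For side information at the relay alone, Cuff, Su and El Gamal [8] gave inner and outer bounds that do not meet in general. The difficulty is that the relay may recompress what it receives together with its own observation, and a converse has to cover all such strategies.

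In this paper, we find the minimum distortion for a Gaussian source when the relay's side information is the better one and is unknown to the source terminal. The result covers physically degraded, semideterministic and feedback channels with an orthogonal relay link, as well as linear finite-field channels. It includes the noiseless cascade and triangular networks. For these channels, the three ingredients proposed in [1], namely jDF, a helper description and a direct refinement, are together optimal. We then treat a noiseless line of relays with successively degraded side information. There we show that the loss relative to the cut-set bound is at most 3 dB for any number of hops, and we obtain the exact distortion under two conditions on the rates. Finally, we return to the AWGN channel of [1] and give bounds that meet as the source–relay gain grows.

The converses rest on Courtade's strong entropy power inequality [9]. Causal relaying and feedback require a form of it that allows any number of rounds, and we include a proof of that form.

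## II. System Model

Let $S_1-S_2-\cdots-S_{L+1}$ be a Markov chain of zero-mean, unit-variance, jointly Gaussian random variables. Put $r_k=(E[S_1S_k])^2$ and assume
$$1=r_1>r_2>\cdots>r_{L+1}\ge 0 .$$
Node $k$ observes $\mathbf S_k$, the $k$th component of $m$ independent drawings of the chain. The last node is the destination, and it estimates $\mathbf S_1$. The value $r_{L+1}=0$ means that it has no side information. Logarithms are natural. For a random vector $A\in\mathbb R^m$ we write $N(A|T)=e^{2h(A|T)/m}/(2\pi e)$, which is a lower bound on the per-letter mean squared error of any estimate of $A$ from $T$.

*One relay* ($L=2$). A memoryless relay channel $p(y,y_1|x_1,x_2)$ is used $n=bm$ times. The source terminal sends $X_1^n(\mathbf S_1)$, the relay sends $X_{2,i}(\mathbf S_2,Y_1^{i-1})$ at time $i$, and the destination forms $\hat{\mathbf S}_1(Y^n,\mathbf S_3)$. With *feedback*, both encoders may also use $(Y^{i-1},Y_1^{i-1})$. Each input may be subject to an average cost constraint, and all input distributions below are understood to satisfy these constraints.

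**Definition II.1.** A distortion $D$ is achievable if for every $\epsilon>0$ there is a code with $\frac1m E\|\mathbf S_1-\hat{\mathbf S}_1\|^2\le D+\epsilon$. The infimum of achievable distortions is $D_{min}$.

We call the relay signal *recoverable* if there is a random variable $G$ such that
$$p(g,y,y_1|x_1,x_2)=p(g|x_2)\,p(y,y_1|x_1,g)$$
and $G$ is a function of $(X_1,Y)$. The main example is an *orthogonal relay link*. Here $Y=(Y',G)$, the channel factors as $p(y',y_1|x_1)p(g|x_2)$, and we denote the capacity of $p(g|x_2)$ by $C_0$. Alphabets are finite, except that with an orthogonal relay link, and in Section V, we also allow AWGN channels with power constraints.

*A line of relays.* For $k=1,\dots,L$, node $k$ sends to node $k+1$ a message $M_k$ of at most $mR_k$ nats. This message is a function of $(M_{k-1},\mathbf S_k)$, where $M_0$ is constant. The destination uses $(M_L,\mathbf S_{L+1})$, and $D_{min}$ is defined as above. Put $\lambda_1=1$ and $\lambda_{k+1}=e^{2R_k}$. Let $\psi$ be the largest convex function on $[r_{L+1},1]$ with $\psi(r_k)\le\lambda_k$ for all $k$. It is nonincreasing, and it is affine between consecutive $r_k$. Define
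$$D_\psi=\int_{r_{L+1}}^{1}\frac{dr}{\psi(r)^2}=\sum_{j=1}^{L}\frac{r_j-r_{j+1}}{\psi(r_j)\,\psi(r_{j+1})}.\tag{1}$$

## III. The Minimum Distortion with One Relay

The results of this section are stated in terms of the function
$$\Delta(I_1,I_2,I_3)=\max\Big\{(1-r_3)e^{-2bI_3},\ \ (1-r_2)e^{-2bI_2}+(r_2-r_3)e^{-2b(I_1+I_3)}\Big\}.$$
Without the term in $r_2-r_3$, this is the form of the cut-set bound.

**Theorem III.1.** *Suppose that the relay signal is recoverable, and let*
$$I_1=I(X_1;Y_1|G),\qquad I_2=I(X_1;Y,Y_1|G),\qquad I_3=I(X_1,X_2;Y).$$
*Then $D_{min}\ge\inf_{p(x_1,x_2)}\Delta(I_1,I_2,I_3)$. With feedback, $D_{min}\ge\inf_{p(x_1,x_2)}\Delta(I_2,I_2,I_3)$.*

**Theorem III.2.** *The following hold for every $b$.*

1. *Suppose that the relay link is orthogonal. Suppose also that $X_1-Y_1-Y'$ is a Markov chain, or that $Y_1$ is a function of $X_1$, or that $X_1=(X_1',X_1'')$ with $p(y',y_1|x_1)=p(y'|x_1')p(y_1|x_1'')$. Then*
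$$D_{min}=\inf_{p(x_1)}\Delta\big(I(X_1;Y_1),\ I(X_1;Y',Y_1),\ I(X_1;Y')+C_0\big).$$
2. *For every channel with an orthogonal relay link and feedback,*
$$D_{min}=\inf_{p(x_1)}\Delta\big(I(X_1;Y',Y_1),\ I(X_1;Y',Y_1),\ I(X_1;Y')+C_0\big).$$
3. *Let $Y_1=\mathsf A_1X_1$ and $Y=\mathsf A_2X_1+\mathsf A_3X_2$ over a finite field $\mathbb F$, with no cost constraints. Then $D_{min}=\Delta(I_1,I_2,I_3)$, where $I_1,I_2,I_3$ are $\log|\mathbb F|$ times the ranks of $\mathsf A_1$, $[\mathsf A_1^{\mathsf T}\ \mathsf A_2^{\mathsf T}]$ and $[\mathsf A_2\ \mathsf A_3]$, respectively.*

### A. An Entropy Power Inequality

When $B$ is $A$ plus Gaussian noise, and $T$ consists of a description of $A$ followed by a description of $B$, the next lemma is Courtade's inequality [9, Theorem 2]. Our proof adapts the transport-and-rotation argument that Rioul [10] gave for Shannon's inequality. Its first step is related to the inverse logarithmic Sobolev inequality [11], and its last step uses Kaspi's splitting of past and future [12].

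**Lemma III.1.** *Let $A,B\in\mathbb R^m$ have finite second moments, with $h(A,B|T)>-\infty$. Suppose that, for a constant $\kappa$, the density of $(A,B)$ given $T=t$ has the form $f_t(x)g_t(y)e^{\kappa\langle x,y\rangle}$. Then*
$$e^{-2I(A;B|T)/m}+\kappa^2N(A|B,T)\,N(B|A,T)\le1,\tag{2}$$
*or equivalently,*
$$N(A|T)\ge N(A|B,T)+\kappa^2N(A|B,T)^2\,N(B|T).\tag{3}$$

*Proof.* The case $\kappa=0$ is trivial, and after changing the sign of $B$ we may take $\kappa>0$. First let $m=1$ and let $T$ be constant. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $h_0=\frac12\log2\pi e$.

Given $B=y$, the density of $A$ is $p_y(x)\propto f(x)e^{\kappa xy}$. Let $F_y$ be its distribution function and $\bar x_y$ its mean, and let $F_B$ be the distribution function of $B$. Define
$$K_y(x)=\int_x^\infty(s-\bar x_y)p_y(s)\,ds,\qquad \xi(x,y)=\Phi^{-1}(F_y(x)),\qquad \eta(y)=\Phi^{-1}(F_B(y)).$$
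We work on the open intervals $\{y:0<F_B(y)<1\}$ and $\{x:0<F_y(x)<1\}$. The second does not depend on $y$. On these intervals $K_y>0$, and differentiating the exponential family gives $\partial_yF_y=-\kappa K_y$. The random variables $\xi(A,B)$ and $\eta(B)$ are independent standard normals.

*Step 1.* Fix $y$ and drop it from the notation. Almost everywhere, $K'=-(x-\bar x)p$ and $(\varphi(\xi))'=-\xi p$. Hence
$$\frac{d}{dx}\,\frac{(x-\bar x)\varphi(\xi)^2}{K}=\frac{\varphi(\xi)^2}{K}+p\Big(\frac{(x-\bar x)\varphi(\xi)}{K}-\xi\Big)^2-p\,\xi^2 .$$
The function being differentiated is locally absolutely continuous. It tends to zero at both ends of the interval, because $K\ge|x-\bar x|\min\{\Phi(\xi),1-\Phi(\xi)\}$. Since $\int p\,\xi^2dx=1$, integration gives $\int\varphi(\xi)^2/K\,dx\le1$.

Gibbs' inequality now yields $h(A|B)\le2h_0+E\log K_B(A)$. The expectation exists because $K_y\le E[\,|A-\bar x_y|\mid B=y]$. Using $\partial_y\xi=-\kappa K/\varphi(\xi)$ and $\eta'=F_B'/\varphi(\eta)$, we obtain
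$$E\log|\partial_y\xi|\ge\tfrac12\log\big(\kappa^2N(A|B)\big),\qquad E\log\eta'=-\tfrac12\log N(B).\tag{4}$$

*Step 2.* For $c,d>0$ with $c^2+d^2=1$, let $\Theta=c\eta-d\xi$. Then $\Theta(A,B)$ is standard normal. For fixed $x$, $\Theta$ is increasing in $y$, so $\int\varphi(\Theta)\,\partial_y\Theta\,dy\le1$. Gibbs' inequality gives
$$h(B|A)\le h_0-E\log\big(c\eta'+d|\partial_y\xi|\big).$$
By (4) and the convexity of $(s,t)\mapsto\log(e^s+e^t)$,
$$N(B|A)^{-1/2}\ge c\,N(B)^{-1/2}+d\,\kappa N(A|B)^{1/2}.$$
Maximizing over $(c,d)$ gives $1/N(B|A)\ge1/N(B)+\kappa^2N(A|B)$, which is (2).

*Step 3.* In the general case, let $T_i=(T,A^{i-1},B_{i+1}^m)$. Given $T_i$, the density of $(A_i,B_i)$ has the assumed form with the same $\kappa$. This is because the integrals over $A_{i+1}^m$ and $B^{i-1}$ separate.

Given $(T,A^{i-1},B)$, the law of $A_i$ does not involve $B^{i-1}$. Given $(T,A,B_{i+1}^m)$, the law of $B_i$ does not involve $A_{i+1}^m$. Therefore
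$$h(A|B,T)=\sum_i h(A_i|B_i,T_i),\qquad h(B|A,T)=\sum_i h(B_i|A_i,T_i),$$
and all these terms are finite. The chain rule also gives $I(A;B|T)\ge\sum_iI(A_i;B_i|T_i)$. Apply the scalar inequality for each $i$ and almost every value of $T_i$. Averaging, with the convexity of the exponential, proves (2). ∎

### B. Proof of Theorem III.1

We allow the source encoder to depend on $Y_1^{i-1}$ as well. The feedback bound then follows from the first bound by renaming $(Y,Y_1)$ as $Y_1$.

Fix a code with distortion $D$. Let $T_i=(\mathbf S_3,G^i,Y_1^i)$ and $T=T_n$, and define
$$\begin{aligned}mq&=I(\mathbf S_1;Y^n|\mathbf S_3),&mv&=I(\mathbf S_1;T|\mathbf S_3),\\ mu&=I(\mathbf S_1;T|\mathbf S_2,\mathbf S_3),&ms&=I(\mathbf S_2;T|\mathbf S_1,\mathbf S_3).\end{aligned}$$
As in converses for the CEO problem [13], $s$ measures the rate spent on describing the relay's observation noise. Note that $D\ge N(\mathbf S_1|Y^n,\mathbf S_3)=(1-r_3)e^{-2q}$.

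The likelihood of $(g^n,y_1^n)$ given the sources is
$$\prod_i p\big(g_i\,|\,x_{2,i}(\mathbf s_2,y_1^{i-1})\big)\ \prod_i p\big(y_{1,i}\,|\,x_{1,i}(\mathbf s_1,y_1^{i-1}),g_i\big).$$
The first product does not involve $\mathbf s_1$, and the second does not involve $\mathbf s_2$. Lemma III.1 therefore applies to $(\mathbf S_1,\mathbf S_2)$ given $T$, with the constant $\kappa$ of the Gaussian law of $(S_1,S_2)$ given $S_3$.

Let $\varrho=(r_2-r_3)/(1-r_3)$ be the squared correlation coefficient of that law. Then
$$\kappa^2\operatorname{Var}(S_1|S_2,S_3)\operatorname{Var}(S_2|S_1,S_3)=\varrho,\qquad \tfrac1m I(\mathbf S_1;\mathbf S_2|T)=-\tfrac12\log(1-\varrho)+u-v .$$
So (2) reads $(1-\varrho)e^{2(v-u)}+\varrho e^{-2(u+s)}\le1$, that is,
$$(1-r_2)e^{2v}+(r_2-r_3)e^{-2s}\le(1-r_3)e^{2u}.\tag{5}$$

We next bound these quantities through the channel. Since $X_{2,i}$ is determined by $(\mathbf S_2,T_{i-1})$,
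$$mu=\sum_iI(\mathbf S_1;Y_{1,i}|\mathbf S_2,T_{i-1},G_i)\le\sum_iI(X_{1,i};Y_{1,i}|G_i).$$
Given $(X_{1,i},G_i,Y_{1,i})$, the output $Y_i$ is independent of $(\mathbf S_1,T,Y^{i-1})$. Hence
$$m(q-v)\le I(\mathbf S_1;Y^n|T)\le\sum_iI(X_{1,i};Y_i|G_i,Y_{1,i}).$$
Since $X_{1,i}$ is determined by $(\mathbf S_1,T_{i-1})$, we have $ms=\sum_iI(X_{2,i};G_i|\mathbf S_1,T_{i-1})$. Moreover,
$$\begin{aligned}I(X_{1,i},X_{2,i};Y_i)&=I(\mathbf S_1,T_{i-1},Y^{i-1},X_{2,i};Y_i)\\&\ge I(\mathbf S_1;Y_i|\mathbf S_3,Y^{i-1})+I(X_{2,i};Y_i|\mathbf S_1,T_{i-1},Y^{i-1})\\&\ge I(\mathbf S_1;Y_i|\mathbf S_3,Y^{i-1})+I(X_{2,i};G_i|\mathbf S_1,T_{i-1}).\end{aligned}$$
The last step uses recoverability, and the fact that $Y^{i-1}$ is independent of $(X_{2,i},G_i)$ given $(\mathbf S_1,T_{i-1})$.

Let $p(x_1,x_2)$ be the input distribution averaged over time. By concavity, the three estimates give
$$u\le bI_1,\qquad v\ge q-b(I_2-I_1),\qquad 0\le s\le bI_3-q .$$
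The last of these shows that $D\ge(1-r_3)e^{-2bI_3}$. Substituting all three into (5) gives
$$(1-r_3)e^{-2q}\ge(1-r_2)e^{-2bI_2}+(r_2-r_3)e^{-2b(I_1+I_3)}.$$
This proves the theorem. ∎

### C. A Layered Source Code

Each node quantizes its own observation, decodes all earlier quantizations, and bins them for the next node. For $L=2$ and $r_3=0$, this is the forwarding strategy of [8]. We analyze it for general $L$, using the standard covering, Markov and binning lemmas for Gaussian sources [4], [14].

**Lemma III.2.** *In the line network, $D_\psi$ is achievable. For $L=2$,*
$$D_\psi=\max\big\{(1-r_3)e^{-2R_2},\ (1-r_2)e^{-2R_1}+(r_2-r_3)e^{-2(R_1+R_2)}\big\},\tag{6}$$
*and $M_1$ can be taken to be a prefix of $M_2$ of rate $\min\{R_1,R_2\}$. An additional message of rate $R_d$ from node 1 to the destination multiplies the distortion by $e^{-2R_d}$.*

*Proof.* Let $U_j$ be $S_j$ plus independent Gaussian noise. Infinite noise variance means that $U_j$ is absent. Node $j$ quantizes $\mathbf S_j$ with this test channel. For each $j\le k$, node $k$ sends a bin index of the $j$th codeword at a rate just above $I(S_j;U_j|U_{<j},S_{k+1})$, and node $k+1$ decodes the codewords in order. These rates add up to $I(S_{\le k};U_{\le k}|S_{k+1})$.

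We choose the noise variances so that this sum equals $\frac12\log\psi(r_{k+1})$, which is at most $R_k$. For $r\le r_k$, let $S(r)$ be a unit-variance Gaussian degradation of $S_k$ whose squared correlation with $S_1$ is $r$. Then
$$\ell_k(r):=e^{2I(S_{\le k};U_{\le k}|S(r))}=e^{2I(S_{\le k};U_{\le k})}\Big[1-\frac r{r_k}\big(1-\operatorname{Var}(S_k|U_{\le k})\big)\Big]$$
is affine in $r$. Setting $\ell_0\equiv1$, we have $\ell_k(r_k)=\ell_{k-1}(r_k)$.

If $U_k$ is absent, then $\ell_k=\ell_{k-1}$. As the noise in $U_k$ decreases, $\ell_k(0)$ grows continuously to infinity, so every steeper slope can be obtained. Since $\psi$ is convex and nonincreasing, we can successively make $\ell_k=\psi$ on $[r_{k+1},r_k]$. The slack in the rates is obtained by designing for $(1-\epsilon)R_k$, scaling all bin rates by a common factor, and using the continuity of $D_\psi$.

To compute the distortion, put $\varrho_j=r_{j+1}/r_j$ and $\kappa_j^2=\varrho_j/(1-\varrho_j)^2$. Here $\kappa_j$ is the coefficient of the cross term in the log-density of $(S_j,S_{j+1})$. For positive numbers $\tau_j$ and $\nu_j=(1-\varrho_j)\tau_j/\tau_{j+1}$, we have the identity
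$$\frac{r_j}{\tau_j^2}\big(\nu_j+\kappa_j^2\nu_j^2\,\sigma\big)=\frac{r_j-r_{j+1}}{\tau_j\tau_{j+1}}+\frac{r_{j+1}}{\tau_{j+1}^2}\,\sigma .\tag{7}$$
Take $\tau_j=\psi(r_j)$. The chain rule gives $I(S_j;U_{\le j}|S_{j+1})=\frac12\log(\tau_{j+1}/\tau_j)$, so $\nu_j=\operatorname{Var}(S_j|S_{j+1},U_{\le j})$. The corresponding conditional mean has slope $\kappa_j\nu_j$ in $S_{j+1}$.

Hence the variances $\sigma_j=\operatorname{Var}(S_j|U_{\le L},S_{L+1})$ satisfy $\sigma_j=\nu_j+\kappa_j^2\nu_j^2\sigma_{j+1}$, with $\sigma_{L+1}=0$. Telescoping (7) gives $\sigma_1=D_\psi$.

Now let $L=2$. The two expressions in (6) agree when $(r_2,\lambda_2)$ lies on the chord through the other two points, and the second expression decreases in $\lambda_2$. This proves (6).

If $U_2$ is present, then $\psi$ has a corner at $r_2$, so $R_1=I(S_1;U_1|S_2)\le I(S_1;U_1|S_3)\le R_2$. If $U_2$ is absent, then $I(S_1;U_1|S_3)=R_2$. In both cases, the bin index of $U_1$ in $M_2$ has a prefix of rate $\min\{R_1,R_2\}$, and this prefix lets the relay decode.

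Finally, a further Gaussian quantization of $\mathbf S_1$, binned at rate $R_d$ against $(U_1,U_2,S_3)$, reduces the conditional variance by the factor $e^{-2R_d}$. ∎

### D. Transmission over the Channel

**Lemma III.3.** *For any finite-alphabet or AWGN relay channel, and any distribution $p(w,x_1)p(x_2)$ with $J:=I(W;Y_1|X_2)\ge I(W;Y|X_2)$, the distortion*
$$\Delta\big(J,\ J+I(X_1;Y|W,X_2),\ I(X_1,X_2;Y)\big)$$
*is achievable.*

*Proof.* Apply Lemma III.2 with
$$R_1=bJ,\qquad R_2=bI(W,X_2;Y),\qquad R_d=bI(X_1;Y|W,X_2),$$
each reduced by a factor $1-\epsilon$. As $\epsilon\to0$, its distortion tends to the stated value. Write $M_2=(M_1,M')$, and let $M_d$ be the direct message. The hypothesis gives $R_2-R_1\le(1-\epsilon)\,bI(X_2;Y)$, so the rate of $M'$ obeys the same bound.

We use block Markov coding [15] with independent random codebooks in different blocks. In block $t$, the source terminal sends $x_1^n(M_{d,t}|M_{1,t})$ superimposed on $w^n(M_{1,t})$. The relay sends $x_2^n(M_{2,t-1})$. It decodes $M_{1,t}$, whose rate is below $bJ$, and then computes $M_{2,t}$.

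The destination already knows $M_{2,t-1}$. It looks for the unique pair $(M_1,M')$ whose $w^n$ codeword is typical with the relay codeword and the output in block $t$, and whose $x_2^n$ codeword is typical with the output in block $t+1$.

Pairs with a wrong $M_1$ are rejected because $R_2<b[I(W;Y|X_2)+I(X_2;Y)]$. Pairs with the right $M_1$ and a wrong $M'$ are rejected because the rate of $M'$ is below $bI(X_2;Y)$. The destination then decodes $M_{d,t}$.

Averaged over the codebooks, the error probability tends to zero for every value of the messages, so their joint distribution does not matter. Letting the number of blocks grow and $\epsilon\to0$ completes the proof. ∎

### E. Proof of Theorem III.2

With an orthogonal relay link,
$$I_1\le I(X_1;Y_1),\qquad I_2\le I(X_1;Y',Y_1),\qquad I_3\le I(X_1;Y')+C_0 .$$
Theorem III.1 therefore gives the lower bounds in parts 1 and 2.

For achievability, use Lemma III.3 with a capacity-achieving $X_2$. In the three cases of part 1, take $W=X_1$, $W=Y_1$ and $W=X_1''$, respectively. In the third case we take $X_1'$ and $X_1''$ independent, which decreases none of the three arguments of $\Delta$. In each case $J=I(X_1;Y_1)\ge I(W;Y|X_2)$ and $J+I(X_1;Y|W,X_2)=I(X_1;Y',Y_1)$.

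With feedback, the relay sees $(Y',Y_1)$. The channel is then physically degraded, and part 2 follows from the first case of part 1.

In part 3, take $G=\mathsf A_3X_2$. Independent uniform inputs maximize $I_1$, $I_2$ and $I_3$ simultaneously, and Lemma III.3 with $W=Y_1$ meets the bound. ∎

## IV. The Multi-Hop Case

We now consider the noiseless line. The destination's observation is a degraded version of $(M_{k-1},\mathbf S_k)$, so the cut-set bound is
$$D_{min}\ge D_{cs}:=\max_k\,(1-r_k)/\lambda_k .$$
Let $d_j=(r_j-r_{j+1})/(\lambda_j\lambda_{j+1})$.

**Theorem IV.1.** *For every $L$ and all rates, $D_{cs}\le D_{min}\le D_\psi\le2D_{cs}$. If*
$$d_j\ge d_{j+2}+d_{j+3}+\cdots+d_L\qquad\text{for }1\le j\le L-2,\tag{8}$$
*then $D_{min}\ge\sum_jd_j$. If, in addition, $\psi(r_k)=\lambda_k$ for all $k$, then*
$$D_{min}=\sum_{j=1}^L(r_j-r_{j+1})\,e^{-2(R_{j-1}+R_j)},\qquad R_0=0 .$$

*Proof.* The function $\max\{1,(1-r)/D_{cs}\}$ is convex and is at most $\lambda_k$ at each $r_k$. It is therefore at most $\psi$, and
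$$D_\psi\le D_{cs}+D_{cs}^2\int_{D_{cs}}^\infty x^{-2}dx=2D_{cs}.$$
With Lemma III.2, this proves the first claim. The last claim follows from the second and (1).

To prove the second claim, fix a code with distortion $D$. Let $Q_j=(M_1,\dots,M_j)$, and let $O=(M_L,\mathbf S_{L+1})$ be the destination's observation. Define
$$\tau_j=e^{2H(Q_{j-1}|\mathbf S_j)/m},\qquad \sigma_j=N(\mathbf S_j|Q_{j-1},O),\qquad H_j=\tfrac1mH(Q_j|O).$$
Set $H_0=H_{-1}=0$, $\sigma_{L+1}=0$ and $\delta_j=H_j-H_{j-1}\ge0$. Thus $H_j$ measures the part of the first $j$ messages that does not reach the destination.

Since $M_j$ is a function of $(Q_{j-1},\mathbf S_j)$, we have
$$I(\mathbf S_j;Q_j|\mathbf S_{j+1})=H(Q_j|\mathbf S_{j+1})-H(Q_{j-1}|\mathbf S_j).$$
It follows that $N(\mathbf S_j|\mathbf S_{j+1},Q_j)=(1-\varrho_j)\tau_j/\tau_{j+1}=\nu_j$, in the notation of (7). For the same reason, $\sigma_j=e^{2\delta_j}N(\mathbf S_j|Q_j,O)$.

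For $j<L$, the joint law of $(\mathbf S_j,\mathbf S_{j+1},Q_j,O)$ factors as
$$p(\mathbf s_j,\mathbf s_{j+1})\,p(q_j|\mathbf s_j)\,p(o|q_j,\mathbf s_{j+1}).$$
Hence (3) applies with $T=(Q_j,O)$, and $N(\mathbf S_j|\mathbf S_{j+1},T)=\nu_j$. We obtain
$$\sigma_j\ge e^{2\delta_j}\big(\nu_j+\kappa_j^2\nu_j^2\sigma_{j+1}\big).$$
For $j=L$ this holds with equality, because $(Q_L,O)$ and $(Q_L,\mathbf S_{L+1})$ determine each other. Iterating with (7) gives
$$D\ge\sigma_1\ge\sum_{j=1}^Le^{2H_j}\,\frac{r_j-r_{j+1}}{\tau_j\tau_{j+1}}.\tag{9}$$

Next, $Q_{k-1}-(M_k,\mathbf S_{k+1})-O$ is a Markov chain, so
$$H(Q_k|\mathbf S_{k+1})\le mR_k+H(Q_{k-1}|M_k,\mathbf S_{k+1})\le m(R_k+H_{k-1}).$$
Therefore $\tau_j\le\lambda_je^{2H_{j-2}}$ for all $j$. Substituting into (9) and using $e^x\ge1+x$,
$$D\ge\sum_jd_j\,e^{2(\delta_j-H_{j-2})}\ge\sum_jd_j+2\sum_j\delta_j\Big(d_j-\sum_{k\ge j+2}d_k\Big).$$
Under (8), the last sum is nonnegative. ∎

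The condition $\psi(r_k)=\lambda_k$ says that the ratios $\omega_j=(\lambda_{j+1}-\lambda_j)/(r_j-r_{j+1})$ are nondecreasing in $j$. When it holds, (8) follows if each rate $R_k$, $k\ge1$, exceeds $R_{k-1}$ by at least $0.35$ bit. Indeed,
$$d_j=\frac{\lambda_j^{-1}-\lambda_{j+1}^{-1}}{\omega_j},\qquad \sum_{k\ge j+2}d_k\le\frac{\lambda_{j+2}^{-1}}{\omega_j},$$
and $\lambda_j^{-1}\ge\lambda_{j+1}^{-1}+\lambda_{j+2}^{-1}$ when consecutive $\lambda_j$ grow by at least the golden ratio.

For every chain of side information, the exact formula therefore holds on a set of rates with nonempty interior. An example is equally spaced $r_k$ with $R_k=kR$ and $R\ge0.35$ bit.

## V. The Gaussian Relay Channel

Consider the channel of [1],
$$Y_1=\sqrt\alpha\,X_1+Z_1,\qquad Y=X_1+\sqrt\beta\,X_2+Z,$$
with independent unit-variance Gaussian noises, powers $P_1$ and $P_2$, and no feedback. Let $r_2=\rho^2$ and $r_3=0$. Define $\Sigma=(\sqrt{P_1}+\sqrt{\beta P_2})^2$ and
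$$\lambda=(1+\alpha P_1)^b,\qquad\mu=(1+\Sigma)^b,\qquad D^*=\max\Big\{\frac1\mu,\ \frac{1-\rho^2+\rho^2/\mu}{\lambda}\Big\}.\tag{10}$$

**Theorem V.1.** *Let $\alpha>1$ and $\theta=\alpha^{-1/2}$. For all $P_1$, $P_2$, $\beta$, $\rho$ and $b$,*
$$(1+\theta)^{-(b+1)}D^*\le D_{min}\le(1-\theta)^{-2b}D^* .$$

*Proof.* Write $Z=Z'+Z''$, with independent Gaussian parts of variances $\theta$ and $1-\theta$. Put $Y'=X_1+Z'$ and $G=\sqrt\beta X_2+Z''$, so that $Y=Y'+G$.

The likelihood of $T=(Y_1^n,Y'^n,G^n)$ factors as in Section III-B. Hence (5) holds with $q,v,u,s$ defined as there. Since $Y^n$ is a function of $T$, we have $v\ge q$. Also $mu\le I(X_1^n;Y_1^n,Y'^n)$, so
$$e^{2u}\le\big(1+(\alpha+1/\theta)P_1\big)^b\le(1+\theta)^b\lambda .$$

Next, $ms=h(G^n|\mathbf S_1,Y_1^n)-h(Z''^n)$. By the conditional entropy power inequality and the convexity of the exponential,
$$\frac{e^{2h(Y^n|\mathbf S_1)/n}}{2\pi e}\ge\frac{e^{2h(G^n+Z'^n|\mathbf S_1,Y_1^n)/n}}{2\pi e}\ge(1-\theta)e^{2s/b}+\theta\ge e^{2(1-\theta)s/b}.$$
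Since $h(Y^n)\le\frac n2\log2\pi e(1+\Sigma)$, the number $x=e^{2q}/\mu$ satisfies $x\le e^{-2(1-\theta)s}\le1$. In particular, $D\ge e^{-2q}\ge1/\mu$.

The tangent to $x^{1/(1-\theta)}$ at $x=1$ shows that $e^{-2s}\ge x^{1/(1-\theta)}\ge x-\theta$. Then (5) gives
$$e^{2q}\big(1-\rho^2+\rho^2/\mu\big)\le e^{2u}+\theta\le(1+\theta)^{b+1}\lambda ,$$
which proves the lower bound.

For the upper bound, suppose first that $\Sigma>\alpha P_1$. Then $\beta P_2\ge(1-\theta)^2\Sigma$. Lemma III.3, with $W=X_1$ and independent Gaussian inputs, achieves (10) with $\mu$ replaced by $(1+P_1+\beta P_2)^b\ge(1-\theta)^{2b}\mu$.

If $\Sigma\le\alpha P_1$, use ordinary decode-and-forward [15] with input correlation $\xi$ given by $1-\xi^2=\Sigma/(\alpha P_1)$. The relay's SNR is $\Sigma$. Since $1-\xi\le1-\xi^2$ and $\sqrt{\beta P_2}\le(1/\theta-1)\sqrt{P_1}$, the destination's SNR is
$$\Sigma-2(1-\xi)\sqrt{\beta P_1P_2}\ \ge\ \Sigma\big(1-2\theta(1-\theta)\big)\ \ge\ (1-\theta)^2\Sigma .$$
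Separate source coding then gives a distortion of at most $(1-\theta)^{-2b}/\mu$. ∎

## VI. Comparison and Discussion of the Results

We first take the noiseless cascade with $r_2=\rho^2$ and $r_3=0$, and set $\lambda=e^{2R_1}$ and $\mu=e^{2R_2}$. By Theorem III.2, $D_{min}$ is exactly the expression in (10). The cut-set bound and the jDF distortion of [1] are, respectively,
$$\max\Big\{\frac1\mu,\ \frac{1-\rho^2}{\lambda}\Big\}\qquad\text{and}\qquad\max\Big\{\frac1\mu,\ \frac{1-\rho^2}{\lambda-\rho^2}\Big\}.$$
Both equal $D_{min}$ when $\lambda\ge\rho^2+(1-\rho^2)\mu$, and neither does otherwise.

At $\mu=\lambda/(1-\rho^2)$, the minimum distortion exceeds the cut-set bound by the factor $1+\rho^2/\lambda$. This tends to 2 as $\rho^2\to1$ and $\lambda\to1$, so the constant in Theorem IV.1 cannot be improved. By Theorem V.1, the same gap appears on the AWGN channel as $\alpha\to\infty$ with $\lambda$ and $\mu$ fixed.

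Next, consider an AWGN broadcast from the source terminal with the gains of Section V, an orthogonal relay link, and $r_3=0$. With feedback, Gaussian inputs are optimal in Theorem III.2, and
$$D_{min}=\max\Big\{\frac{e^{-2bC_0}}{(1+P_1)^b},\ \ \frac{1-\rho^2+\rho^2e^{-2bC_0}(1+P_1)^{-b}}{(1+(1+\alpha)P_1)^b}\Big\}.$$
For the physically degraded channel without feedback, $1+\alpha$ is replaced by $\alpha>1$.

Finally, in Gaussian Wyner–Ziv coding the encoder gains nothing from knowing the side information [14]. This is no longer true with a relay. Take the cascade with $\rho=1/2$, $\lambda=7/4$ and $\mu=4$, for which $D_{min}=13/28$. A source terminal that knows $S_2$ can use the code of [6] with $U=S_1+S_2+Z$, where $Z$ is an independent standard normal. This needs the rates $I(S_1;U|S_2)=\frac12\log\frac74$ and $I(S_1,S_2;U)=\frac12\log4$, and it achieves $7/16<13/28$.

The same example shows that $D_\psi$ is not optimal for all rates when $L\ge3$. Take three hops with $r_2=1/4$, $r_4=0$, $\lambda_3=7/4$ and $\lambda_4=4$, and let $R_1\to\infty$ and $r_3\uparrow1/4$. Then $D_\psi\to13/28$, while node 2 can use the test channel above and approach $7/16$. We have not determined whether condition (8) can be removed when the points $(r_k,\lambda_k)$ all lie on $\psi$.

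## VII. Conclusion

We have determined the minimum distortion of a Gaussian source with relay side information, and degraded or no destination side information, for several classes of relay channels at every bandwidth ratio. These are the physically degraded, semideterministic, three-link and feedback channels with an orthogonal relay link, and the linear finite-field channels. In each case it is optimal for the relay to decode one layer of the source description, forward it, and spend any remaining rate on its own observation. On a noiseless line with successively degraded side information, the same strategy is within 3 dB of the cut-set bound for any number of hops, and it is optimal under the conditions of Theorem IV.1.

The AWGN relay channel at finite $\alpha$ remains open, as do lines outside those conditions and destination side information that is not ordered with the relay's.
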